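# Distributed Generalized Canonical Correlation Analysis with the Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

#### Abstract

Sum-of-correlations (SUMCOR) generalized canonical correlation analysis (GCCA) extracts $K$ correlated components from each of $I$ views of the same entities. For large sparse views, Fu et al. gave algorithms that work with thin matrices and drive the squared Karush-Kuhn-Tucker (KKT) residual to $\mathcal O(1/r)$ in $r$ iterations. We determine the best possible exponent in this guarantee. We first give a deterministic distributed algorithm whose squared residual is $\mathcal O(r^{-6/5})$ on every data set, with the same order of memory and communication per round. It needs no full-rank assumption, and one version of it needs no least squares solves. Our second and main result is a matching lower bound. Reaching residual $\epsilon$ without falling below the initial objective value takes $\epsilon^{-5/3+o(1)}$ rounds of covariance-vector products. This holds for one component and polylogarithmically many views, even with polynomially many products per round. It covers all deterministic algorithms, and all randomized algorithms whose products have inverse-polynomial precision.

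## 1 Introduction

GCCA looks for low-dimensional representations of several views that agree with one another. The SUMCOR criterion measures agreement by adding all pairwise correlations. Maximizing it is NP-hard [2], so large-scale methods ascend from a starting point toward a KKT point. Their cost is governed by the number of passes over the data, or of communication rounds when the views are stored apart. This paper asks how many rounds are needed.

### 1.1 Related Work and Challenges

Fu et al. [1] introduced LasCCA, DisCCA-MBI and DisCCA-GP. Their Propositions 1-3 give convergence to the KKT set and the rate $\mathcal O(1/r)$, assuming full column rank and exact least squares solves. Won, Zhou and Lange [3] proved convergence of the whole sequence for proximal block relaxation, at a rate that depends on a Łojasiewicz exponent of the instance. Stronger conclusions are known in signal-plus-small-noise models [4].

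For arbitrary data, accelerated Riemannian optimization [5] reaches residual $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-7/4})$ gradient evaluations, which is the rate $\tilde{\mathcal O}(r^{-8/7})$. For unconstrained functions with Lipschitz third derivatives, Carmon et al. [6] obtained $\mathcal O(\epsilon^{-5/3}\log(1/\epsilon))$. Our algorithm builds on their method.

The main challenge is to decide whether SUMCOR allows something faster. Its objective is quadratic, it has few constraints, and with two views it is an eigenvalue problem. Black-box lower bounds, such as the $\Omega(\epsilon^{-8/5})$ bound of [7], do not answer this question, whatever their exponent. The chain functions of [7] use a separate nonlinearity for each of polynomially many coordinates. SUMCOR with $K=1$ offers only $I$ normalization constraints.

### 1.2 Contributions

- **Accelerated GCCA:** We prove the rate $\mathcal O(r^{-6/5})$ for every data set, with no logarithmic factor and no dependence on the number of samples or features (Proposition 1). The algorithm combines the convexity test of [6] with a decreasing momentum schedule of the kind introduced in [8], [9].
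- **Optimality:** We prove that $6/5$ cannot be improved, even at the price of a factor polynomial in $I$, $K$ and the logarithm of the dimension (Proposition 2). The proof builds a counter whose digits live at different scales, hides its transitions in tensor product vectors, and realizes it as a SUMCOR instance.

The lower bound borrows three general ideas: revealing a hidden chain one link per round [7], [10], storing a computation as a sequence of states [11], and enforcing gates by squared penalties [12]. To our knowledge, the construction and the resulting bound are new. The paper is theoretical and reports no experiments.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, also for tuples. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. The identity is $\mathbf I$, $\mathcal R(X)$ is the range of $X$, and $\operatorname{pol}(Z)=Z(Z^TZ)^{-1/2}$.

## 2 Problem Statement

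Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, have rank at least $K$. The SUMCOR problem is

$$
\max_{\{Q_i\}}\ \sum_{i}\sum_{j\ne i}\operatorname{Tr}(Q_i^TX_i^TX_jQ_j)\quad\text{s.t.}\quad Q_i^TX_i^TX_iQ_i=\mathbf I_K. \tag{1}
$$

With $G_i=X_iQ_i$ and $Y=\sum_iG_i$, it is equivalent to

$$
\max_G\ f(G)=\tfrac12\|Y\|^2\quad\text{s.t.}\quad G_i^TG_i=\mathbf I_K,\ \ \mathcal R(G_i)\subseteq\mathcal R(X_i). \tag{2}
$$

Fix matrices $B_i$ with $\mathcal R(B_i)=\mathcal R(X_i)$ and $\|B_i\|_2\le1$, and define

$$
\operatorname{res}(G)^2=\sum_i\min_{\Lambda_i=\Lambda_i^T}\|B_i^T(Y-G_i\Lambda_i)\|^2 .
$$

Two choices matter. If $B_i$ is the orthogonal projector $S_i$ onto $\mathcal R(X_i)$, this is the KKT residual of (2). Applying $B_i$ is then the least squares solve used in [1]. If $B_i$ is a rescaled $X_i$, it is the correspondingly scaled KKT residual of (1), and applying $B_i$ is one sparse product.

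The rate in [1] is stated for squared step lengths. The two measures are comparable when $B_i=S_i$. A DisCCA-GP step $G_i+D_i$ maximizes the inner product with $G_i+\alpha S_i(Y-G_i)=G_iC_i+\alpha g_i$, where $\|g\|=\operatorname{res}(G)$. For $\alpha\le1/(2I)$ we have $C_i\succeq\mathbf I/2$. Hence $0\le\alpha\langle g_i,D_i\rangle-\|D_i\|^2/4$, and $\|D\|\le4\alpha\operatorname{res}(G)$. Conversely, the optimality condition of the step gives $\operatorname{res}(G+D)=\mathcal O(\|D\|/\alpha)$.

Given a feasible $G^{(0)}$, we call a feasible $G$ an **$\epsilon$-solution** if

$$
\operatorname{res}(G)\le\epsilon\quad\text{and}\quad f(G)\ge f(G^{(0)}).
$$

Every ascent method meets the second condition. We write $\Delta=\max f-f(G^{(0)})\le I^2K/2$.

## 3 Accelerated GCCA (AccCCA)

Around a feasible $G$, we parametrize feasible points by $G_i(U)=\operatorname{pol}(G_i+B_iU_i)$. Put $\varphi(U)=-f(G(U))/\beta$, where $\beta=c_0I$ and $c_0$ is a large absolute constant.

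**Lemma 1** *For $\|U\|\le1/20$, the derivatives of $\varphi$ of orders two to four along any unit direction are at most $1$ in absolute value. Moreover, $\operatorname{res}(G(U))\le2\beta\|\nabla\varphi(U)\|$.*

*Proof:* Allow complex $U$ with $\|U\|\le1/10$. Let $E_i=B_iU_i$ and $N_i=G_i^TE_i+E_i^TG_i+E_i^TE_i$, so $\|N_i\|\le2.1\|E_i\|$. By the binomial series,

$$
(G_i+E_i)(\mathbf I+N_i)^{-1/2}=G_i+D_i
$$

is holomorphic. Here $D_i$ is a linear term of norm $\mathcal O(\|E_i\|)$ plus a remainder of nuclear norm $\mathcal O(\|E_i\|^2)$. We have $\|Y\|_2\le I$ and $\|\sum_iD_i\|^2\le I\sum_i\|D_i\|^2$. So the holomorphic extension of $f(G(U))$ differs from its affine part by $\mathcal O(I)$. Cauchy's estimate on discs of radius $1/20$ gives the first claim.

For real $U$, write $Z_i=G_i+B_iU_i=G_i'R_i$ with $G'=G(U)$, and let $Y'=\sum_iG_i'$. Any curve $G_i(t)$ of matrices with orthonormal columns satisfies $\operatorname{pol}(G_i(t)R_i)=G_i(t)$. Differentiating shows that $\nabla_{Z_i}(f\circ\operatorname{pol})R_i-Y'$ is normal to the Stiefel manifold at $G_i'$. Thus, for a symmetric $\Lambda_i$,

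$$
-\beta\,\nabla_{U_i}\varphi=B_i^T(Y'-G_i'\Lambda_i)R_i^{-1}. \tag{3}
$$

The second claim follows from $\|R_i\|_2\le2$. ∎

Fix $\eta\le1/60$ and let $h(U)=\varphi(U)/2+\eta^2\|U\|^2$. Its gradient is $1$-Lipschitz on the ball of Lemma 1. We say that a pair $(x,z)$ *passes* if

$$
h(z)\ge h(x)+\langle\nabla h(x),z-x\rangle .
$$

For a failing pair, let $\operatorname{Probe}(x,z)$ minimize $\varphi$ among the four points $z+t(x-z)/\|x-z\|$ with $t\in\{\pm\eta,\pm2\eta\}$. The next lemma is a version of the negative curvature step of [6].

**Lemma 2** *If $\|z\|\le\eta$, $\|x-z\|\le\eta/3$ and $(x,z)$ fails, then $\varphi(\operatorname{Probe}(x,z))<\varphi(z)-\eta^4$.*

*Proof:* Along the line, $\varphi-\varphi(z)$ equals $a_1t+a_2t^2+a_3t^3$ up to an error $t^4/24$. Suppose the conclusion is false, and put $b=a_2+\frac{25}{24}\eta^2$. The four points give $|a_1+a_3\eta^2|\le b\eta$ and $|a_1+4a_3\eta^2|\le2b\eta$. Hence $|a_3|\eta\le b$. For $|t|\le\eta/3$, the second derivative of $\varphi$ is at least $2a_2-2b-\eta^2/18\ge-3\eta^2$. So $h$ is convex on the segment and the pair passes, a contradiction. ∎

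**Algorithm 1: One epoch of AccCCA**

1. If $\|\nabla\varphi(0)\|>\eta$, return $-\eta\nabla\varphi(0)/\|\nabla\varphi(0)\|$.
2. Set $N=\lceil1/\eta\rceil$ and $y_{-1}=y_0=0$. For $k=1,\dots,N$, with $s=N+1-k$ and $\theta_k=s/(s+3)$:
   - set $x_k=y_{k-1}+\theta_k(y_{k-1}-y_{k-2})$;
   - if $(x_k,y_{k-1})$ fails, return $\operatorname{Probe}(x_k,y_{k-1})$;
   - set $y_k=x_k-\theta_k\nabla h(x_k)$, and return $y_k$ if $\|y_k\|>\eta/12$.
3. Store $y_N$ and regenerate $x_1,\dots,x_N$. If some $(x_k,y_N)$ fails, return $\operatorname{Probe}(x_k,y_N)$.
4. Return $y_N$.

### 3.1 Building Block: Decreasing Momentum

An epoch either makes a definite gain or ends near a KKT point.

**Lemma 3** *The output $U$ of Algorithm 1 satisfies $\|U\|\le3\eta$ and $\varphi(U)\le\varphi(0)$. If $\varphi(0)-\varphi(U)<\eta^4/72$, then $\|\nabla\varphi(U)\|\le3\eta^3$.*

*Proof:* See Appendix A. ∎

AccCCA runs in phases with targets $\epsilon=1,\frac12,\frac14,\dots$. A phase sets $\eta=(\epsilon/6\beta)^{1/3}$ and repeats $G\leftarrow G(U)$ until an epoch decreases $\varphi$ by less than $\eta^4/72$.

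**Complexity:** One evaluation of $\varphi$ and its gradient is one *round*. Node $i$ sends $G_i(U)$ to the master and receives $Y'$. It then evaluates (3), where $\Lambda_i$ solves the $K\times K$ equation $R_i\Lambda_i+\Lambda_iR_i=Z_i^TY'+Y'^TZ_i$. This takes one product each with $B_i$ and $B_i^T$, and $\mathcal O((L+M_i)K^2)$ further flops. Each node exchanges $\mathcal O(LK)$ numbers and stores a constant number of thin matrices.

### 3.2 Convergence Properties

Let $G^{(r)}$ be the output of the last phase completed within $r$ rounds.

**Proposition 1** *For every data set and every feasible starting point, AccCCA has the following properties.*

*a) (Monotonicity) The values $f(G^{(r)})$ are nondecreasing.*

*b) (Convergence) Every limit point is a KKT point, and the distance from $G^{(r)}$ to the KKT set tends to zero.*

*c) (Iteration Complexity) For $\epsilon\le1$, an $\epsilon$-solution is reached within*

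$$
\mathcal O\big(I^{2/3}\Delta\,\epsilon^{-5/3}+(I/\epsilon)^{1/3}\big)
$$

*rounds. In particular, after the first phase,*

$$
\operatorname{res}(G^{(r)})^2=\mathcal O\big((I^{8/3}K/r)^{6/5}\big).
$$

*The implied constants are absolute.*

*Proof:* Part a) follows from Lemma 3. A phase has at most $1+72\Delta/(\beta\eta^4)$ epochs, each of $\mathcal O(1/\eta)$ rounds. By Lemmas 1 and 3, it ends with residual at most $6\beta\eta^3=\epsilon$. Summing over the phases gives c). The feasible set is compact. The residual is continuous on it because $B_i^TG_i$ has full column rank, and it vanishes exactly at the KKT points. This gives b). ∎

**Remark 1** When $B_i$ is a rescaled $X_i$, part c) counts sparse matrix products. It therefore bounds the total work for the residual of (1), with no condition number and no inner solver.

## 4 Optimality of the Rate

We now take $K=1$ and whitened views, $X_i^TX_i=\mathbf I$. Least squares solves then cost nothing extra, and the residuals for $B_i=S_i$ and $B_i=X_i$ coincide.

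An algorithm knows the dimensions and the starting vectors $Q_i^{(0)}$. In each round it requests a batch of products $X_i^TX_jv$, for any indices and vectors of its choice. Computation between rounds is unrestricted. At the end it outputs $\{Q_i\}$. AccCCA and the iterations of [1] fit this model, with a LasCCA sweep counting as $I$ rounds.

**Proposition 2** *There is an absolute constant $c$ with the following property. Fix any $C>0$. For all sufficiently small $\epsilon$, there are dimensions with $I,\log L\le(\log(1/\epsilon))^c$, a starting point, and a number*

$$
T=\epsilon^{-5/3+o(1)}
$$

*such that the following hold for every algorithm that uses fewer than $T$ rounds of at most $\epsilon^{-C}$ products each.*

*a) (Deterministic Algorithms) If the algorithm is deterministic and the products are exact, it fails to output an $\epsilon$-solution on some data set.*

*b) (Randomized Algorithms) If each product may carry an adversarial error of norm at most $\epsilon^C\|v\|$, it fails with probability $1-o(1)$ on some data set.*

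*Proof:* See Appendix E, which uses the construction below. ∎

Thus no such algorithm can guarantee $\operatorname{res}^2\le(IK\log L)^{\mathcal O(1)}r^{-a}$ with $a>6/5$. Table 1 collects the rates.

**TABLE 1.** Worst-case squared residual after $r$ rounds.

| Method | Rate |
|---|---|
| LasCCA, DisCCA-MBI, DisCCA-GP [1] | $\mathcal O(r^{-1})$ |
| Accelerated Riemannian gradient [5] | $\tilde{\mathcal O}(r^{-8/7})$ |
| AccCCA (Proposition 1) | $\mathcal O(r^{-6/5})$ |
| Lower bound (Proposition 2) | $r^{-6/5-o(1)}$ |

The construction has one large integer parameter $n$. We write $a\lesssim b$, or $a=\mathcal O^*(b)$, for a bound by $n^{\mathcal O(1)}b$. We will choose $\mu=n^{c_1}$ and then $\rho=n^{-c_2}$, with large absolute constants $c_1,c_2$. Hidden exponents never depend on $c_2$. They may depend on $c_1$ only in Section 4.3 and Appendices D and E.

### 4.1 Building Block: A Counter with Hidden Keys

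There are $n^2$ *registers* $w_{j,a}\in\mathbb R^{n^2}$, where $j,a\in\{1,\dots,n\}$ and $j$ is the *level*. A *node* of level $j$ is a string $\nu=(a_n,\dots,a_j)$ over $\{1,\dots,n\}$. It uses the register $w_\nu=w_{j,a_j}$ and has a *key* $p_\nu\in\{\pm1\}^{n^2}$. Many nodes share a register.

Let $\nu^{\to}$ be the next sibling of $\nu$ and $\nu^{\downarrow}=(\nu,1)$ its first child, when these exist. We order the nodes in post-order: siblings come in increasing order, and each node directly follows its descendants. We write $\nu\pm1$ for neighbors in this order. The last node is $\star=(n)$.

Put $D=n^{70}$ and $\vartheta(s)=2\arctan(s/(2\sqrt D))$. Define the unit vector

$$
\psi(w)=\bigotimes_{m=1}^{n^2}\big(\cos\vartheta(w_m),\sin\vartheta(w_m)\big)^{\otimes D},
$$

and the numbers in $[0,1]$

$$
\chi_\nu=\langle\psi(w_\nu),\psi(p_\nu)\rangle^2,\qquad
\omega_\nu=\langle\psi(w_\nu/n),\psi(p_\nu/n)\rangle^2 .
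$$

These approximate a narrow and a wide Gaussian centered at the key. Set $\zeta_\nu=\chi_{(\nu,n)}$, or $\zeta_\nu=1$ at level $1$. With $k_j=(3n)^j$, define for a node of level $j$ and last letter $a$

$$
\begin{aligned}
v_\nu&=1-\chi_\nu+(1-\chi_\nu^2)\big(3(n-a)+1-\zeta_\nu\omega_\nu\big),\\
W_\nu&=k_jv_\nu+\chi_\nu^2W_{\nu^\to}+(1-\chi_\nu^2)W_{\nu^\downarrow},
\end{aligned} \tag{4}
$$

where $W=0$ for a missing node. The counter is the function

$$
F(w)=\sum_{j,a}\frac{k_j}2\|w_{j,a}\|^2+n^{10}W_{(1)} .
$$

While a register is far from its key, the subtree below its node is active. Completing that subtree switches on a pull toward the key. Reaching the key then frees the lower registers for the next subtree.

**Lemma 4** *For all keys and all $w$, we have $\nabla_{w_{j,a}}F/k_j=w_{j,a}+\mathcal O(n^{11})$. If $\|\nabla_{w_{j,a}}F\|\le k_j$ for all $j,a$, then $\chi_\star\ge1/2$.*

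*Proof:* See Appendix B. ∎

### 4.2 A Quartic Formulation

Unrolling (4) gives $W_{(1)}=\sum_\nu k_{j(\nu)}\pi_\nu v_\nu$. Here $\pi_\nu$ is the probability of visiting $\nu$ in a walk from $(1)$ that moves from each node $\sigma$ to $\sigma^\to$ with probability $\chi_\sigma^2$, and to $\sigma^\downarrow$ otherwise.

The terms of level $j$ involve only registers of level at least $j-1$. We say that level $j$ *reads* these registers. Let $\Psi_j$ be the tensor product of $\psi(w)\otimes\psi(w)\otimes\psi(w/n)$ over them. On the three factors of the register of $\nu$, let $P_\nu,P'_\nu,P''_\nu$ project onto $\psi(p_\nu),\psi(p_\nu),\psi(p_\nu/n)$ respectively. Define $U_j$ from $n^{10}\sum_{j(\nu)=j}\pi_\nu v_\nu$ by substituting

$$
\chi_\nu\mapsto P_\nu,\qquad \chi_\nu^2\mapsto P_\nu P'_\nu,\qquad\omega_\nu\mapsto P''_\nu .
$$

Let $U_j^{\nu}$ be the same operator with $P_\sigma=0$ for all $\sigma>\nu$. Let $U_j^0$ have every $P_\sigma=0$, and put $V_{\nu,j}=U_j^\nu-U_j^{\nu-1}$.

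**Lemma 5** *We have $F=\sum_jk_j\big(\frac12\sum_a\|w_{j,a}\|^2+\langle\Psi_j,U_j\Psi_j\rangle\big)$, $\|U_j^\nu\|_2\le3n^{12}$ and $V_{\nu,j}=P_\nu V_{\nu,j}P_\nu$. The operator $U_j^\nu$ depends only on the keys up to $\nu$, and also on $p_{\nu+1}$ if $\nu+1$ has level $j$.*

*Proof:* Each monomial involves at most one node per register. This gives the formula for $F$ and the support of $V_{\nu,j}$.

In the operator form of (4), the two branches do not act on the register of $\nu$. They are multiplied by complementary projectors on that register, so their combined norm is the larger of the two norms. Each of the at most $n$ level-$j$ nodes on a path adds at most $3n$. This gives the norm bound.

Finally, the coefficient of $\omega_\sigma$ contains the factor $\chi_{\sigma-1}$ unless $\sigma$ is the first node. Above level $1$, this factor is $\zeta_\sigma$. At level $1$, the node $\sigma-1$ is the previous sibling of $\sigma$ or of an ancestor, so $\chi_{\sigma-1}^2$ divides $\pi_\sigma$. ∎

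**Gates.** The vector $\Psi_j(w)$ arises from $\Psi_j(0)$ by $n^{\mathcal O(1)}$ rotations $(\mathbf I-s_kJ_k)^{-1}(\mathbf I+s_kJ_k)$. Here $J_k$ is a quarter turn of one two-dimensional factor, and $s_k$ is a register coordinate times a constant at most $1/2$. Introduce states $z_0,z_1,\dots,z_{\rm out}$ with residuals $z_0-\Psi_j(0)$ and

$$
r_k=(\mathbf I-s_kJ_k)z_k-(\mathbf I+s_kJ_k)z_{k-1}.
$$

Expanding,

$$
\|r_k\|^2=\|z_k-z_{k-1}\|^2+s_k\big(\|z_k-J_kz_{k-1}\|^2-\|z_k+J_kz_{k-1}\|^2\big)+s_k^2\|z_k+z_{k-1}\|^2. \tag{5}
$$

**Delay lines.** Put $\rho_j=\rho(k_j/k_n)^{1/4}$ and $\ell=\lfloor1/\rho_1\rfloor$. Level $1$ also has $2^{n^2}$ *slots*, each a variable of the same size as $z_{\rm out}$. Call $\nu$ *slow* if $\nu+1$ has level $1$. Each slow node receives $2\ell$ slots $y_1,\dots,y_{2\ell}$, with residuals

$$
\ell(y_1-\ell^{-1/2}P_\nu z_{\rm out}),\qquad \ell(y_s-y_{s-1})\quad(2\le s\le2\ell).
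$$

An unused slot $y$ has residual $\ell y$. A choice of keys and slots is *admissible* if the chosen slots are distinct and $|\langle\psi(p_\nu),\psi(p_\sigma)\rangle|\le n^{-n}$ for $\nu\ne\sigma$. We assume admissibility in Lemmas 6 and 7.

Collect the states and slots of level $j$ in a vector $\xi_j$, and write its residuals as $\mathcal L_j(w)\xi_j-e_j$. Define $\langle\xi_j,\mathcal U_j\xi_j\rangle$ to be $\langle z_{\rm out},U_jz_{\rm out}\rangle$, with one change at level $1$. For each slow $\nu$, replace $\langle z_{\rm out},V_{\nu,1}z_{\rm out}\rangle$ by $\sum_{s>\ell}\langle y_s,V_{\nu,1}y_s\rangle$.

A *block* $x_b$ is either a vector $\xi_j$ or one register coordinate. We write $\rho_b$ for the scale of its level. Let $\mathcal Q_j$ consist of the following quadratic forms:

- $\frac12\|\xi_j\|^2$;
- $\frac12x_b^2$ for every register coordinate read by level $j$;
- $\frac12\|z_k\pm J_kz_{k-1}\|^2$ and $\frac12\|z_k+z_{k-1}\|^2$ for every gate of level $j$.

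Each has the shape $q=\frac12\|N_qx_b\|^2$ for a single block, with $\|N_q\|_2\le2$. Define $\Phi=\sum_j\rho_j^4\Phi_j$, where

$$
\Phi_j=\frac\mu2\|\mathcal L_j(w)\xi_j-e_j\|^2+\langle\xi_j,\mathcal U_j\xi_j\rangle+\frac12\sum_a\|w_{j,a}\|^2+\frac1\mu\sum_{q\in\mathcal Q_j}q^2 .
$$

**Lemma 6** *If $\|\nabla_b\Phi\|\le\rho_b^4/\mu$ for every block, then the output state of level $n$ satisfies $\|P_\star z_{\rm out}\|\ge1/2$.*

*Proof:* See Appendix C. ∎

### 4.3 The SUMCOR Instance

Replace each form $q$ in the cubic and quartic terms of $\Phi_j$ by a new scalar $\hat q$. By (5), the result $\hat\Phi_j(x,\hat q)$ is a quadratic polynomial with three kinds of terms:

1. $\frac\mu2\|\mathcal L_j(0)\xi_j-e_j\|^2+\langle\xi_j,\mathcal U_j\xi_j\rangle+\frac12\sum_a\|w_{j,a}\|^2$;
2. multiples of a register coordinate times some $\hat q$;
3. nonnegative multiples of products $\hat q\hat q'$, including $\hat q^2/\mu$ for every $q$.

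Introduce a *main* unit sphere with coordinates $(a_0,u)$, where $u_b=\rho_bx_b$. For each $j$ and $q\in\mathcal Q_j$, introduce a unit sphere with coordinates $(1-t_q,v_q)$, and set $\hat q=t_q/\rho_j^2$. On the product of these $m=n^{\mathcal O(1)}$ spheres, let

$$
E=\sum_j\Big(\rho_j^4\hat\Phi_j(x,\hat q)+\frac12\sum_{q\in\mathcal Q_j}\|v_q-\rho_jN_qx_b\|^2\Big).
$$

In the stacked sphere coordinates $\mathbf s$, this is $\frac12\mathbf s^TA\mathbf s-\mathbf b^T\mathbf s$ plus a constant. Both $\|A\|_2$ and $\|\mathbf b\|$ are $\mathcal O^*(1)$. This follows from (9) below, from $\rho_1\ell\le1$, and from $\rho_j^4\le3n\rho_b^4$ whenever $\Phi_j$ involves $x_b$. Fix $\kappa=n^{-\mathcal O(1)}$ so that $\kappa(\sqrt m\|A\|_2+\|\mathbf b\|)\le1/4$ for all admissible choices.

The instance has $I=2m+1$ whitened views. Their weight vectors are two copies $\mathbf s^\pm$ of the sphere coordinates and one scalar $s_0=\pm1$. The cross-covariances are defined by

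$$
\sum_{i<i'}Q_i^TX_i^TX_{i'}Q_{i'}=\tfrac14\big[\langle\mathbf s^+,(\mathbf I-\kappa A)\mathbf s^-\rangle+\kappa s_0\mathbf b^T(\mathbf s^++\mathbf s^-)\big]. \tag{6}
$$

The matrix of off-diagonal blocks has norm at most $1/2$. So centered data with this covariance exist, with $L=1+\sum_iM_i=\exp(n^{\mathcal O(1)})$. The starting point has $s_0=1$ and every sphere at $(1,0)$. Put $\epsilon_n=\rho\rho_1^3$.

**Lemma 7** *Suppose $G$ is feasible, $f(G)\ge f(G^{(0)})-\epsilon_n$ and $\operatorname{res}(G)\le\epsilon_n$. Then the main sphere of $\mathbf s^+$ satisfies $\|P_\star u\|\ge\rho/2$, where $P_\star$ acts on the output state of level $n$.*

*Proof:* See Appendix D. ∎

## 5 Conclusion

The $\mathcal O(1/r)$ guarantee for large-scale SUMCOR improves to $\mathcal O(r^{-6/5})$ on every data set, with thin messages and linear memory. Among guarantees polynomial in $I$, $K$ and $\log L$, this exponent is optimal for deterministic and finite-precision randomized methods that use covariance-vector products. The lower bound does not cover a fixed number of views, randomized methods with exact products, or methods that inspect individual data entries.

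## Appendix A: Proof of Lemma 3

A return in step 1 decreases $\varphi$ by at least $\eta^2/2$. Otherwise, while step 2 runs, we have $\|x_k\|\le\eta/4$. Hence $g_k=\nabla h(x_k)$ has norm at most $3\eta/4$, and $\|y_k\|\le\eta$. All tested pairs meet the distance conditions of Lemma 2, and all evaluated points have norm at most $3\eta$.

Smoothness gives $h(y_k)\le h(x_k)-\frac{\theta_k}2\|g_k\|^2$. So whenever $(x_k,z)$ passes,

$$
h(y_k)\le h(z)+\langle g_k,y_k-z\rangle+\frac{\theta_k}2\|g_k\|^2. \tag{7}
$$

Let $d_k=y_k-y_{k-1}$, so that $g_k=d_{k-1}-d_k/\theta_k$. For $z=y_{k-1}$, (7) becomes

$$
h(y_k)+\frac{\|d_k\|^2}{2\theta_k}\le h(y_{k-1})+\frac{\theta_k}2\|d_{k-1}\|^2 .
$$

Since $\theta_k\le1$, it follows that $h(y_k)\le h(0)$, that is, $\varphi(y_k)\le\varphi(0)-2\eta^2\|y_k\|^2$. Together with Lemma 2, this shows that every return in steps 2 and 3 gains at least $\eta^4/72$.

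Suppose step 4 is reached. With $s=N+1-k$, put

$$
A_k=\frac1{(s+1)(s+2)},\qquad
\Theta_k=\frac{2\langle d_k,y_N-y_k\rangle-\frac12(s-1)\|d_k\|^2}{s(s+1)(s+2)},
$$

and $a_k=A_k-A_{k-1}$. Add (7) for $z=y_{k-1}$ and for $z=y_N$, with weights $A_{k-1}$ and $a_k$. On substituting $g_k=d_{k-1}-d_k/\theta_k$, the terms $\langle d_k,d_{k-1}\rangle$ cancel, leaving

$$
A_kh(y_k)-A_{k-1}h(y_{k-1})-a_kh(y_N)\le\Theta_k-\Theta_{k-1}.
$$

At $k=N$, the weighted inequality for $z=y_N$ has slack $a_N\theta_N\|g_N\|^2/2=\|g_N\|^2/96$. Since $\Theta_0=\Theta_N=0$, summation gives

$$
\|g_N\|^2\le96A_0\big(h(0)-h(y_N)\big)\le48\eta^2\big(\varphi(0)-\varphi(y_N)\big).
$$

If the gain is below $\eta^4/72$, then $\|g_N\|\le\eta^3$ and $\|\nabla h(y_N)\|\le\frac54\eta^3$. Therefore $\|\nabla\varphi(y_N)\|\le\frac52\eta^3+4\eta^2\|y_N\|\le3\eta^3$. ∎

## Appendix B: Proof of Lemma 4

Induction in (4) gives $0\le W_\nu\le3(n-a+1)k_j$. Indeed,

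$$
W_\nu=k_j(1-\chi_\nu)+\chi_\nu^2W_{\nu^\to}+(1-\chi_\nu^2)Z_\nu,
$$

where $Z_\nu=k_j(3(n-a)+1-\zeta_\nu\omega_\nu)+W_{\nu^\downarrow}$. Since $W_{\nu^\downarrow}\le k_j$,

$$
W_{\nu^\to}\le3(n-a)k_j\le Z_\nu\le(3(n-a)+2)k_j .
$$

Write $\nu=(\sigma,a)$ and $W=W_{(1)}$. The variable $\chi_\nu$ occurs in the formula for $W_\nu$. If $a=n$ and $\sigma$ is nonempty, it also occurs as $\zeta_\sigma$. Consequently,

$$
k_j\pi_\nu\le-\frac{\partial W}{\partial\chi_\nu}\le10nk_j\pi_{(\sigma,1)},\qquad
-\frac{\partial W}{\partial\omega_\nu}=k_j\pi_\nu(1-\chi_\nu^2)\zeta_\nu .
$$

The walk enters each level at most once, so $\sum_\sigma\pi_{(\sigma,1)}\le1$ over strings $\sigma$ of a given length. The partial derivatives of $\psi$ are orthogonal and have norm at most $1$. Hence $\|\nabla\chi_\nu\|,\|\nabla\omega_\nu\|\le2$. This proves the first claim.

Now assume the gradient bounds. By the first claim, every register has norm at most $n^{12}$. On this ball, Taylor expansion of $\log\chi_\nu=2D\sum_m\log\cos(\vartheta(w_m)-\vartheta(p_m))$ gives

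$$
\chi_\nu=e^{-\|w_\nu-p_\nu\|^2}+\mathcal O(n^{-20}),\qquad
\nabla\chi_\nu=-2\chi_\nu(w_\nu-p_\nu)+\mathcal O(n^{-20}).
$$

The rescaled formulas hold for $\omega_\nu$. So each register $w$ satisfies

$$
\Big\|w+\sum_\nu\gamma_\nu(w-p_\nu)\Big\|\le2, \tag{8}
$$

where the sum is over the nodes using that register, and

$$
2n^{10}\pi_\nu\big(\chi_\nu+n^{-2}(1-\chi_\nu^2)\zeta_\nu\omega_\nu\big)\le\gamma_\nu\le22n^{11}\pi_{(\sigma,1)} .
$$

As $\gamma_\nu\ge0$, (8) gives $\|w\|\le n+2$. Hence $\|w_\nu-p_\nu\|\le3n$ and $\omega_\nu\ge e^{-10}$ for every node.

Suppose $\pi_\nu\ge1-n^{-8}$. The other nodes of the same register then have total coefficient at most $22n^3$. By (8),

$$
\gamma_\nu\|w_\nu-p_\nu\|=\mathcal O(n^4).
$$

Call $\nu$ *off* if $\chi_\nu^2\le n^{-10}$, and *on* if $\chi_\nu^2\ge1-n^{-10}$. If $\nu$ is not off, then $\gamma_\nu\ge n^5$, so the distance is $\mathcal O(1/n)$. This gives $\gamma_\nu\ge n^{10}$ and distance $\mathcal O(n^{-6})$, so $\nu$ is on. If $\zeta_\nu\ge1/2$, then $\nu$ cannot be off. Otherwise $\gamma_\nu=\Omega(n^8)$ would force the distance to be $\mathcal O(n^{-4})$.

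Start at $(1)$. Move from an on node to its next sibling, and from an off node to its first child. There are at most $n^2$ moves. By induction, every visited node has $\pi_\nu\ge1-n^{-8}$ and is on or off.

The path cannot end at an off node of level $1$, because $\zeta=1$ there. So it ends at an on node $(\sigma,n)$. If $\sigma$ were nonempty, it would be a visited off node with $\zeta_\sigma\ge1/2$, which is impossible. Hence $\star$ is on. ∎

## Appendix C: Proof of Lemma 6

By admissibility and Gershgorin's theorem, the projectors $P_\nu$ of one register sum to at most $2\mathbf I$. So $\sum_\nu P_\nu\preceq2n^2\mathbf I$. Uniformly in $w$, we then have

$$
\|\mathcal U_j\|_2,\ \|\mathcal L_j(w)^{-1}\|_2,\ \|\partial_w\mathcal L_j\|_2\lesssim1,\qquad \rho_j\|\mathcal L_j(0)\|_2\lesssim1. \tag{9}
$$

The bound on $\mathcal U_j$ follows from Lemma 5. For the inverse, note that $z_k$ is a rotation of $z_{k-1}$ plus a contraction of $r_k$. Each used slot is $\ell^{-1/2}P_\nu z_{\rm out}$ plus $\ell^{-1}$ times a partial sum of residuals, and partial summation over $2\ell$ terms has norm at most $2\ell$. The other two bounds follow directly from the residual formulas.

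Let $\xi_j^*(w)=\mathcal L_j(w)^{-1}e_j$. Its output state is $\Psi_j$, and its used slots equal $\ell^{-1/2}P_\nu\Psi_1$. Therefore

$$
\langle\xi_j^*,\mathcal U_j\xi_j^*\rangle=\langle\Psi_j,U_j\Psi_j\rangle .
$$

By (9), $\xi_j^*$ and its first derivatives are $\mathcal O^*(1)$.

Put $\delta_j=\xi_j-\xi_j^*$ and $\mathbf r_j=\mathcal L_j\delta_j$. Take the inner product of $\nabla_{\xi_j}\Phi_j$ with $\delta_j$. Each $q^2$ is convex, so its contribution is at least the one obtained by evaluating its gradient at $\xi_j^*$. This gives $\mu\|\mathbf r_j\|^2\lesssim\|\delta_j\|+\|\delta_j\|^2$. Since $\|\delta_j\|\lesssim\|\mathbf r_j\|$, for large $c_1$ we obtain

$$
\|\mathbf r_j\|,\ \|\delta_j\|\lesssim1/\mu .
$$

Now vary one register coordinate $x_b$, of level $j$, while keeping every $\delta_{j'}$ fixed. Only levels $j'\le j+1$ move, and they have $\rho_{j'}^4\le3n\rho_b^4$. By hypothesis, the derivative of $\Phi$ along this curve is $\mathcal O^*(\rho_b^4/\mu)$.

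We also compute this derivative term by term. Each penalty contributes $\mu\langle\mathbf r_{j'},(\partial_b\mathcal L_{j'})\delta_{j'}\rangle=\mathcal O^*(1/\mu)$. The terms $q^2/\mu$ in the states contribute $\mathcal O^*(1/\mu)$ too. By Lemma 5, it follows that

$$
\big|\partial_bF/k_j+\gamma x_b^3\big|\lesssim1/\mu\qquad\text{for some }0\le\gamma\le4n/\mu .
$$

The numbers $x_b$ and $\gamma x_b^3$ have the same sign, so the first claim of Lemma 4 gives $|x_b|=\mathcal O(n^{11})$. Thus $|\partial_bF|\lesssim k_j/\mu$. For large $c_1$, the second claim of Lemma 4 gives $\|P_\star\Psi_n\|^2=\chi_\star\ge1/2$. The bound on $\delta_n$ finishes the proof. ∎

## Appendix D: Proof of Lemma 7

Since $t_q\in[0,2]$ and $\|u\|\le1$, the description of $\hat\Phi_j$ gives, on the whole product of spheres,

$$
E\ge\sum_j\sum_{q\in\mathcal Q_j}\Big(\frac{t_q^2}\mu+\frac12\|v_q-\rho_jN_qx_b\|^2\Big)-\mathcal O^*(\rho). \tag{10}
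$$

At the starting point, $E=\mathcal O^*(\rho)$.

**From SUMCOR to $E$.** By a global sign change, assume $s_0=1$. With $\mathbf d=\mathbf s^+-\mathbf s^-$, (6) gives

$$
4f=\text{const}-\tfrac12\mathbf d^T(\mathbf I-\kappa A)\mathbf d-\kappa\big(E(\mathbf s^+)+E(\mathbf s^-)\big).
$$

The assumption on $f$ and (10) imply $\|\mathbf d\|^2\lesssim\rho$ and $E(\mathbf s^+)\lesssim\rho$. The residual condition reads

$$
(\mathbf I-\kappa A)\mathbf s^\mp+\kappa\mathbf b=\Lambda^\pm\mathbf s^\pm+\mathbf g^\pm,\qquad\|\mathbf g^\pm\|\le4\epsilon_n .
$$

Here $\mathbf g^\pm$ is tangent, and $\Lambda^\pm$ is a scalar $\lambda_i^\pm\ge\langle\mathbf s_i^+,\mathbf s_i^-\rangle-1/4\ge0$ on sphere $i$. Subtract the two equations and take the inner product with $\mathbf d$:

$$
\mathbf d^T(\mathbf I-\kappa A)\mathbf d+\tfrac12\sum_i(\lambda_i^++\lambda_i^-)\|\mathbf d_i\|^2=\langle\mathbf g^--\mathbf g^+,\mathbf d\rangle .
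$$

So $\|\mathbf d\|=\mathcal O(\epsilon_n)$. Substituting back, the tangential gradient of $E$ at $\mathbf s^+$ is $\mathcal O^*(\epsilon_n)$.

**From $E$ to $\Phi$.** We work at $\mathbf s^+$. By (10), $t_q\lesssim\rho^{1/2}$, and hence $\|v_q\|\le\sqrt{2t_q}\lesssim\rho^{1/4}$. The forms $\frac12\|x_b\|^2$ in (10) then give $\rho_j\|x_b\|\lesssim\rho^{1/4}$ for every block in $\Phi_j$. For large $c_2$, the vectors $u$ and $v_q$ have norm at most $1/2$. They serve as local coordinates, and in these coordinates the gradient of $E$ is $\mathcal O^*(\epsilon_n)$.

Put $R=1+\max_b\|x_b\|$ and $\lambda_q=\partial\hat\Phi_j/\partial\hat q$. The preceding bounds give $\rho_j^2|\lambda_q|\lesssim\rho^{1/2}$. The equation for $v_q$ is

$$
\rho_jN_qx_b-v_q=\frac{\rho_j^2\lambda_q}{1-t_q}v_q+\mathcal O^*(\epsilon_n). \tag{11}
$$

It implies $v_q/\rho_j=N_qx_b+\mathcal O^*(\rho^{1/2}R)$. Since $t_q=\|v_q\|^2/(2-t_q)$, we get $\hat q=q(x)+\mathcal O^*(\rho^{1/2}R^2)$.

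The derivative of $E$ with respect to $x_b$ is $\mathcal O^*(\rho_b\epsilon_n)$. Inserting (11) into it gives

$$
\sum_j\rho_j^4\Big(\partial_b\hat\Phi_j+\sum_{q}\frac{\lambda_qN_q^Tv_q}{\rho_j(1-t_q)}\Big)=\mathcal O^*(\rho_b\epsilon_n),
$$

where $q$ runs over the forms of $\mathcal Q_j$ on block $b$. By the chain rule and the estimates above, the bracket equals $\nabla_b\Phi_j+\mathcal O^*(\rho^{1/2}R^3)$. Since $\epsilon_n\le\rho\rho_b^3$,

$$
\|\nabla_b\Phi\|\lesssim\rho^{1/2}\rho_b^4R^3. \tag{12}
$$

**Bounding $R$.** Differentiate $\Phi$ along the radial direction of one block. The quartic terms contribute at least $\rho_b^4\|x_b\|^4/\mu$, because their coefficients are nonnegative and each form depends on one block. The term $\frac\mu2\|\mathcal L_j(0)\xi_j-e_j\|^2$ has radial derivative at least $-\mu/4$. The other terms of $\Phi_j$ contribute $\mathcal O^*(R^3)$. Hence

$$
\langle\nabla_b\Phi,x_b\rangle\ge\rho_b^4\big(\|x_b\|^4/\mu-\mathcal O^*(R^3)\big).
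$$

Apply this to a largest block and compare with (12). For large $c_2$, we obtain $R\lesssim1$. Then (12) gives the hypothesis of Lemma 6, again for large $c_2$. The claim follows because $\rho_n=\rho$. ∎

## Appendix E: Proof of Proposition 2

Let $n$ be the largest integer with $\epsilon_n\ge2\epsilon$. Since $\epsilon_n=\rho^4(3n)^{-3(n-1)/4}$, we have $\log(1/\epsilon)=(\frac34+o(1))n\log n$. This gives the bounds on $I$ and $\log L$.

**Stages.** Choose all keys and slots independently and uniformly. Group the choices into stages $\tau=0,\dots,T$ by going through the nodes in order:

- The key $p_\nu$ forms one stage.
- If $\nu$ is slow, each of its first $\ell$ slots forms one further stage. Its last $\ell$ slots then form a single stage.

The last stage is $p_\star$. There are $n^n-1$ slow nodes, so $\log T=(\frac54+o(1))n\log n$. Thus $T=\epsilon^{-5/3+o(1)}$.

Attach to stage $\tau$ a projector $\mathsf P_\tau$ on the space of the main sphere. For a key, it is $P_\nu$ on the output state of every level that reads $w_\nu$. For slots, it is the coordinate projector onto them. The operator $\mathbb E\,\psi(p)\psi(p)^T$ is an $n^2$-fold tensor power of an operator of norm $(1+e^{-2}+o(1))/2$. Also $\ell2^{-n^2}\le0.6^{n^2}$. So in all cases

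$$
\|\mathbb E\,\mathsf P_\tau\|_2\le0.6^{n^2}. \tag{13}
$$

There are only $e^{\mathcal O(n\log n)}$ choices, so they are admissible with probability $1-o(1)$.

The choices affect only the symmetric cross-covariance block $H$ between the two copies of the main sphere. We claim that

$$
H=H_{\rm init}+\sum_{\tau=0}^TH_\tau,
$$

where $H_{\rm init}$ depends only on stage $0$, each $H_\tau$ is symmetric and depends only on stages up to $\tau+1$, and

$$
\|H_\tau v\|\lesssim\|\mathsf P_\tau v\|+\|\mathsf P_{\tau+1}v\| \tag{14}
$$

for admissible choices, with $\mathsf P_{T+1}=0$.

To see this, let $H_{\rm init}$ be the block built from $U_j^0$ with all slots unused. Assign the remaining terms as follows.

- If $\nu$ is not slow, assign all $V_{\nu,j}$ to its key stage.
- If $\nu$ is slow, assign $V_{\nu,j}$ for $j\ge2$ and the first delay link to its key stage.
- For $s\le\ell$, assign the link from slot $s$ to slot $s+1$ to the stage of slot $s$.
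- Assign the remaining links and the terms in $V_{\nu,1}$ to the last slot stage of $\nu$.

Each link is counted relative to the unused-slot penalty that it replaces. Lemma 5 gives the claimed dependence and (14).

**The oracle.** We may assume that the algorithm uses exactly $T-1$ rounds. Treat the main sphere vector of its output $\mathbf s^+$ as a query in round $T$. Let $\Pi_\tau$ project onto the orthogonal complement of all vectors submitted to $H$ in rounds up to $\tau$. Answer round $\tau$ with the matrix

$$
H_{\rm init}+\sum_{\tau'<\tau}\Pi_{\tau'}H_{\tau'}\Pi_{\tau'} .
$$

Every later term annihilates these queries. So all answers are exact for the single matrix

$$
\tilde H=H_{\rm init}+\sum_{\tau}\Pi_\tau H_\tau\Pi_\tau .
$$

By induction, the answers in round $\tau$ depend only on stages up to $\tau$ and on the algorithm's random bits. Hence $\Pi_\tau$ is independent of $\mathsf P_\tau$ and $\mathsf P_{\tau+1}$. The projector $\mathbf I-\Pi_\tau$ has rank $e^{\mathcal O(n\log n)}$. By (13), Markov's inequality and a union bound, with probability $1-o(1)$,

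$$
\|\mathsf P_\tau(\mathbf I-\Pi_\tau)\|,\ \ \|\mathsf P_{\tau+1}(\mathbf I-\Pi_\tau)\|\le0.8^{n^2}\qquad\text{for all }\tau .
$$

Consider this event, intersected with admissibility. By (14), $\|\tilde H-H\|_2\le0.9^{n^2}$, which is smaller than any fixed power of $\epsilon$. A feasible output also has $\|P_\star u\|\le0.8^{n^2}<\rho/2$. So it violates the hypotheses of Lemma 7.

For a), fix one realization in this event and use the data set with $\tilde H$ in place of $H$. Its covariance is still positive definite, and all answers were exact for it. An $\epsilon$-solution for this data set would satisfy the hypotheses of Lemma 7 for $H$, since $\epsilon_n\ge2\epsilon$. This is a contradiction.

For b), use the data set with $H$. On the event above, every answer has error at most $\epsilon^C\|v\|$, and the output is not an $\epsilon$-solution. Whenever the rule would exceed the error bound, let the oracle answer exactly instead. Averaging over the keys and slots gives one admissible data set on which the algorithm fails with probability $1-o(1)$. ∎
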